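\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}{p^{\mathrm{f}}}
\newcommand{\pc}{p^{\mathrm{c}}}
\newcommand{\pref}{p^{\mathrm{ref}}}
\newcommand{\ptar}{p_{\mathrm{target}}}
\newcommand{\Ob}{\overline{\Omega}}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Denoising Diffusion-Based Control without the Sub-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
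We give an elementary proof of a theorem of Elamvazhuthi, Gadginmath and Pasqualetti: on a bounded non-characteristic domain, a driftless bracket-generating control system can exactly track the time reversal of the heat flow. The original proof inverts a sub-Laplacian, using the theory of Sobolev spaces on Carnot--Carath\'eodory domains. We instead write the feedback as an average over open-loop trajectories. The construction rests on the inverse function theorem and a change of variables, and it solves no auxiliary partial differential equation. It needs only a $C^1$ boundary, and the feedback it produces is bounded on every compact time interval before the terminal time.
\end{abstract}

\noindent\textbf{Keywords:} Diffusion Models $\cdot$ Density Control $\cdot$ Continuity Equation $\cdot$ Geometric Control

\section{Introduction}

Many tasks in feedback control call for a single law that brings a whole population of initial states to a target. Denoising Diffusion Probabilistic Models (DDPMs) \cite{ho,song} solve a similar problem in generative modeling. A \emph{forward process} spreads the target distribution by adding noise, and a \emph{reverse process} runs through the same densities in the opposite order.

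Elamvazhuthi, Gadginmath and Pasqualetti \cite{egp} proposed to let a control system play the part of the reverse process. The obstacle is that an underactuated system cannot, in general, move in the direction that the usual reverse process prescribes. Their main result \cite[Theorem 4.2]{egp} shows that a driftless system satisfying the Lie bracket condition can reproduce the densities nonetheless. This paper gives a simpler proof of that result.

The idea is as follows. To change a density at a prescribed rate $f$, with $\int f=0$, one must carry mass from the set where $f<0$ to the set where $f>0$. Suppose that $f$ is supported in a small ball. The bracket condition provides trajectories that join every point of this ball to every point of a second small ball. Route all the mass through the second ball, spreading it uniformly there. Since $\int f=0$, arrivals and departures in the second ball cancel, and the flux along the trajectories is the one required. A general $f$ is a finite sum of such pieces.

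\subsection{Related work}

\textbf{Tracking through the sub-Laplacian.} The proofs of the theorem that we know of all solve a Poisson equation for the sub-Laplacian, as in the nonholonomic version of Moser's theorem \cite{moser} due to Khesin and Lee \cite{kl}. In \cite{egp}, solvability comes from a chain of results. The domain is non-tangentially accessible for the control metric \cite{mm}. It is therefore an $(\epsilon,\delta)$ domain, to which the Sobolev extension theory of \cite{gn98} applies. This makes the spectrum of the sub-Laplacian discrete \cite{eb}, which leads to a Poincar\'e inequality and then to a solution by the Lax--Milgram theorem. The later paper \cite{egp2} uses the same inverse operator, and \cite{etest} and the recent notes \cite[Chapter 8]{enotes} also go through the Poisson equation. Our proof uses no link of this chain.

\medskip\noindent
\textbf{Averaging over curves.} The ingredients that replace the chain are classical. Bogovskii \cite{bog} solved the Euclidean divergence equation by averaging over segments that end in a fixed ball, and Isett, Mao, Oh and Tao \cite{imot} extended his method to other curves and operators. In dual form, averaging over controlled trajectories is how Lanconelli and Morbidelli \cite{lm} prove Poincar\'e inequalities on control balls. Open-loop controls are also averaged into feedback laws in flow matching \cite[Section 3.1]{enotes}. Our trajectories come from Krener's accessibility argument \cite{krener}, which we reproduce. The splitting of a function of zero mean along a finite cover is a standard device, found in \cite{moser}. Our contribution is to combine these ideas into a direct proof that is valid up to the boundary. Tracking requires no estimate at small scales, so the geometry of the control metric never enters.

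\subsection{Contributions}

First, we construct by an integral formula a flux that has prescribed divergence, points along the control vector fields and does not cross the boundary (Proposition \ref{prop:flux}). Second, we deduce the full statement of \cite[Theorem 4.2]{egp}, for both square integrable and Dirac targets (Theorem \ref{thm:main}). Beyond textbook analysis, we quote only standard properties of the Euclidean heat kernel, of the kind that the original proof also uses. Finally, at no extra cost, the argument weakens the boundary assumption from $C^2$ to $C^1$ and gives a feedback that is bounded in the state, where \cite{egp} obtains a square integrable one.

\section{Problem setting and preliminary notions}

Let $\Omega\subset\R^d$ be open, bounded and connected, and fix a horizon $T>0$. We study the system
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad g_i\in C^\infty(\R^d;\R^d).
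\end{equation}
We write $Y_i\varphi=g_i\cdot\nabla\varphi$ and $Y\varphi=(Y_1\varphi,\dots,Y_m\varphi)$, so that $\frac{\mathrm d}{\mathrm dt}\varphi(x)=u\cdot Y\varphi(x)$ along trajectories. The Lebesgue measure of a set $A$ is $|A|$, and $W_2$ is the $2$-Wasserstein distance.

\subsection{The forward process}

The forward process is reflected Brownian motion in $\Omega$, started from a probability measure $\ptar$ on $\Omega$. This is the case $V\equiv0$ of \cite{egp}, which is the case covered by their theorem. Its density solves $\partial_t\pf=\Delta\pf$ with the Neumann boundary condition. If $\T(t)$ is the Neumann heat semigroup on $L^2(\Omega)$ and $K_t$ is its kernel, then
\begin{equation}\label{eq:forward}
\pf_t(x)=\int_\Omega K_t(x,y)\,\ptar(\mathrm dy),\qquad t>0.
\end{equation}
In particular, $\pf_t=\T(t)\ptar$ when $\ptar$ is a density in $L^2(\Omega)$.

\subsection{The DDPM control problem}

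Under a feedback $u=\pi(t,x)$, the density of the state of \eqref{eq:sys} obeys the continuity equation
\begin{equation}\label{eq:cont}
\partial_t\pc=-\operatorname{div}\Big(\pc\sum_{i=1}^m\pi_i\,g_i\Big).
\end{equation}

\begin{definition}\label{def:sol}
Let $I$ be an interval. A curve of probability densities $\pc\in C(I;L^2(\Omega))$ is a \textbf{solution} of \eqref{eq:cont} if $\pc\pi\in C(I;L^2(\Omega;\R^m))$ and
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int_\Omega\varphi\,\pc_t\dd x=\int_\Omega\pc_t\,\pi(t,\cdot)\cdot Y\varphi\dd x
\qquad\text{for all }t\in I,\ \varphi\in C^1(\R^d).
\end{equation}
\end{definition}

The test functions need not vanish on $\partial\Omega$, so \eqref{eq:weak} includes the zero flux boundary condition. That is, the extension of $\pc$ by zero solves \eqref{eq:cont} on all of $\R^d$ in the sense of distributions.

\begin{problem}\label{prob}
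Find a feedback $\pi$ for which $\pc_t=\pf_{T-t}$ is a solution of \eqref{eq:cont} on $[0,T)$.
\end{problem}

\section{Theoretical Analysis and Results}

We solve Problem \ref{prob} under two assumptions.

\begin{assumption}\label{as:lie}
\textbf{(Controllability)} At every point of $\Omega$, the vector fields $g_1,\dots,g_m$ and their iterated Lie brackets span $\R^d$.
\end{assumption}

\begin{assumption}\label{as:bdry}
\textbf{(Boundary regularity)} The domain $\Omega$ has a $C^1$ boundary and is non-characteristic: for every $a\in\partial\Omega$, some $g_i(a)$ is not tangent to $\partial\Omega$.
\end{assumption}

In \cite{egp} the boundary is $C^2$, and from each $a\in\partial\Omega$ some trajectory with bounded controls is required to leave non-tangentially. This implies Assumption \ref{as:bdry}. Indeed, such a trajectory satisfies $\gamma(t)=a+\sum_ig_i(a)\int_0^tu_i+O(t^2)$, so it would be tangential if every $g_i(a)$ were.

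The first result recovers \cite[Lemma 4.1]{egp}, with a different controller. All proofs are in Appendix \ref{sec:app}.

\begin{lemma}[\textbf{Tracking a curve of positive densities}]\label{lem:track}
Let Assumptions \ref{as:lie} and \ref{as:bdry} hold. Let $I$ be an interval and let $\pref\in C^1(I;L^2(\Omega))$ be a curve of probability densities, each positive almost everywhere. Then $\pref$ is a solution of \eqref{eq:cont} for the feedback
\begin{equation}\label{eq:feedback}
\pi(t,\cdot)=\frac{\F(\partial_t\pref_t)}{\pref_t},
\end{equation}
where $\F$ is the linear operator constructed in Proposition \ref{prop:flux}.
\end{lemma}

Applying the lemma to the reversed heat flow gives the main theorem.

\begin{theorem}[\textbf{Tracking the reversed forward process}]\label{thm:main}
Let Assumptions \ref{as:lie} and \ref{as:bdry} hold, and let $\ptar$ be a Borel probability measure on $\Omega$. There is a feedback $\pi\in C([0,T);L^\infty(\Omega;\R^m))$ for which $\pc_t=\pf_{T-t}$ is a solution of \eqref{eq:cont} on $[0,T)$. Moreover:
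\begin{enumerate}
\item If $\ptar$ is a density in $L^2(\Omega)$, then $\lim_{t\to T^-}\|\pc_t-\ptar\|_2=0$.
\item If $\ptar=\delta_{x_0}$ with $x_0\in\Omega$, then $\lim_{t\to T^-}W_2(\pc_t,\ptar)=0$.
\end{enumerate}
\end{theorem}

As in \cite{egp}, the theorem provides a solution of the closed-loop equation and does not assert its uniqueness. The feedback may grow without bound as $t\to T$.

\section{Conclusion}

Exact reversal of the heat flow by a driftless system follows from one local fact: all states near a given point of $\Ob$ can be steered, smoothly and within $\Omega$, to all states in some small ball. Averaging these trajectories replaces the inversion of the sub-Laplacian. The resulting feedback depends on the trajectories chosen and need not have minimal energy. How to choose them so that the control effort is small is a natural question for further work.

\begin{thebibliography}{99}

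\bibitem{aeg} W.~Arendt, A.~F.~M. ter Elst, and J.~Gl\"uck. Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. \emph{Advanced Nonlinear Studies}, 20, 2020. arXiv:1909.12194.

\bibitem{bog} M.~E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \emph{Soviet Mathematics Doklady}, 20:1094--1098, 1979.

\bibitem{etest} K.~Elamvazhuthi. A linear test for global nonlinear controllability. arXiv:2405.09108, 2024.

\bibitem{enotes} K.~Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

\bibitem{eb} K.~Elamvazhuthi and S.~Berman. Density stabilization strategies for nonholonomic agents on compact manifolds. \emph{IEEE Transactions on Automatic Control}, 69:1448--1463, 2024.

\bibitem{egp} K.~Elamvazhuthi, D.~Gadginmath, and F.~Pasqualetti. Denoising diffusion-based control of nonlinear systems. arXiv:2402.02297, 2024.

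\bibitem{egp2} K.~Elamvazhuthi, D.~Gadginmath, and F.~Pasqualetti. Score matching diffusion based feedback control and planning of nonlinear systems. arXiv:2504.09836, 2025.

\bibitem{gn96} N.~Garofalo and D.-M. Nhieu. Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces. \emph{Communications on Pure and Applied Mathematics}, 49:1081--1144, 1996.

\bibitem{gn98} N.~Garofalo and D.-M. Nhieu. Lipschitz continuity, global smooth approximations and extension theorems for Sobolev functions in Carnot--Carath\'eodory spaces. \emph{Journal d'Analyse Math\'ematique}, 74:67--97, 1998.

\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{imot} P.~Isett, Y.~Mao, S.-J. Oh, and Z.~Tao. Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I: General theory. arXiv:2509.04617, 2025.

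\bibitem{kl} B.~Khesin and P.~Lee. A nonholonomic Moser theorem and optimal transport. \emph{Journal of Symplectic Geometry}, 7:381--414, 2009.

\bibitem{krener} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM Journal on Control}, 12:43--52, 1974.

\bibitem{lm} E.~Lanconelli and D.~Morbidelli. On the Poincar\'e inequality for vector fields. \emph{Arkiv f\"or Matematik}, 38:327--342, 2000.

\bibitem{mm} R.~Monti and D.~Morbidelli. Non-tangentially accessible domains for vector fields. \emph{Indiana University Mathematics Journal}, 54:473--498, 2005.

\bibitem{moser} J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{International Conference on Learning Representations}, 2021.

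\end{thebibliography}

\appendix
\section{Analysis}\label{sec:app}

Assumptions \ref{as:lie} and \ref{as:bdry} are in force throughout. We begin with the one result that we quote. It concerns the ordinary Laplacian and does not involve the control system.

\begin{proposition}[\textbf{The Neumann heat kernel}]\label{prop:heat}
On a bounded connected Lipschitz domain, $\T(t)$ is a strongly continuous self-adjoint semigroup on $L^2(\Omega)$ with $\T(t)\mathbf 1=\mathbf 1$, and the following hold.
\begin{enumerate}
\item For each $t>0$, the kernel $K_t$ is symmetric, continuous and strictly positive on $\Ob\times\Ob$.
\item For each $h\in C(\Ob)$, $\T(t)h\to h$ uniformly as $t\to0^+$.
\end{enumerate}
\end{proposition}

See \cite[Section 4.2 and Corollary 3.3]{aeg}, applied to the Laplacian with Robin coefficient zero.

\medskip
Next we introduce the open-loop trajectories. Multiplying the $g_i$ by a smooth cutoff equal to $1$ near $\Ob$ changes neither the assumptions nor the conclusions. We may therefore suppose that their flows $e^{\tau g_i}$ are diffeomorphisms of $\R^d$ for all $\tau\in\R$. Given indices $i_0,\dots,i_d\in\{1,\dots,m\}$ and a number $s_0$, associate with each $s=(s_1,\dots,s_d)\in\R^d$ the input
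\[
v^s(\tau)=s_j\,\mathbf e_{i_j}\qquad\text{for }j\le\tau<j+1,\quad j=0,\dots,d,
\]
where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\R^m$. Let $\Phi^s_\tau(x)$ be the state of \eqref{eq:sys} at time $\tau\in[0,d+1]$ under this input, starting from $x$. Each $\Phi^s_\tau$ is a diffeomorphism of $\R^d$, and both $\Phi^s_\tau(x)$ and its Jacobian matrix $D\Phi^s_\tau(x)$ are continuous in $(x,s,\tau)$. The endpoint
\[
E(x,s)=\Phi^s_{d+1}(x)=e^{s_dg_{i_d}}\circ\dots\circ e^{s_1g_{i_1}}\circ e^{s_0g_{i_0}}(x)
\]
is smooth in $(x,s)$. The first arc will move the state away from the boundary, and the other $d$ arcs will spread it over an open set.

\begin{lemma}[\textbf{Local steering}]\label{lem:steer}
For each $a\in\Ob$ one can choose $i_0,\dots,i_d$ and $s_0$, open balls $U\ni a$ and $U'$, and a bounded open set $O\subset\R^d\times\R^d$ such that:
\begin{enumerate}[(i)]
\item the map $(x,s)\mapsto(x,E(x,s))$ is a diffeomorphism from $O$ onto $U\times U'$;
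\item if $(x,s)\in O$ and $x\in\Omega$, then $\Phi^s_\tau(x)\in\Omega$ for all $\tau\in[0,d+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The first arc.} We choose $i_0$, $s_0$ and a neighborhood $U_0$ of $a$ so that
\begin{equation}\label{eq:inward}
z:=e^{s_0g_{i_0}}(a)\in\Omega,\qquad e^{\tau s_0g_{i_0}}(U_0\cap\Omega)\subset\Omega\quad\text{for }0\le\tau\le1.
\end{equation}
If $a\in\Omega$, take $s_0=0$. If $a\in\partial\Omega$, write $\Omega\cap N=\{\rho>0\}$ in a neighborhood $N$ of $a$, with $\rho\in C^1(N)$, $\rho(a)=0$ and $\nabla\rho(a)\ne0$. By Assumption \ref{as:bdry}, after shrinking $N$, some $Y_{i_0}\rho$ has a constant nonzero sign on $N$. Take $s_0$ of that sign, with $|s_0|$ and $U_0$ so small that the arcs starting in $U_0$ remain in $N$. Then $\rho$ increases strictly along these arcs, which gives \eqref{eq:inward}.

\emph{The other arcs} (Krener's argument). By induction on $k\le d$, we find indices $i_1,\dots,i_k$ and a nonempty open set $S_k\subset\R^k$ on which
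\[
G_k(s_1,\dots,s_k)=e^{s_kg_{i_k}}\circ\dots\circ e^{s_1g_{i_1}}(z)
\]
has rank $k$ and the $k$ arcs leading from $z$ to $G_k(s)$ lie in $\Omega$. For $k=0$, take the point $G_0=z$. Given $k<d$, shrink $S_k$ so that $M=G_k(S_k)$ is a $k$-dimensional submanifold of $\Omega$. If all the $g_i$ were everywhere tangent to $M$, their iterated brackets would be too, contrary to Assumption \ref{as:lie}. So some $g_{i_{k+1}}$ is not tangent to $M$ at some point $G_k(s')$. The matrix
\[
DG_{k+1}(s',0)=\big[\,DG_k(s')\ \big|\ g_{i_{k+1}}(G_k(s'))\,\big]
\]
then has rank $k+1$, and a small neighborhood of $(s',0)$ serves as $S_{k+1}$.

\emph{Nearby initial states.} Fix $s^*\in S_d$. The compact path $\{\Phi^{s^*}_\tau(a):1\le\tau\le d+1\}$ lies in $\Omega$. By continuity, so does the corresponding path for every $(x,s)$ near $(a,s^*)$. Together with \eqref{eq:inward}, this proves (ii) for every sufficiently small neighborhood $O$ of $(a,s^*)$. Since $E(a,\cdot)=G_d$, the map in (i) has an invertible differential at $(a,s^*)$. By the inverse function theorem, it sends some such neighborhood $O$ diffeomorphically onto a product of balls.
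\end{proof}

We now average these trajectories. For an open set $A\subset\Omega$, let $L^2_\perp(A)$ be the space of square integrable functions that vanish outside $A$ and have integral zero.

\begin{proposition}[\textbf{Flux with prescribed divergence}]\label{prop:flux}
There are a linear map $\F:L^2_\perp(\Omega)\to L^2(\Omega;\R^m)$ and a constant $C$ such that, for all $f\in L^2_\perp(\Omega)$, $\varphi\in C^1(\R^d)$ and $q\in\{2,\infty\}$,
\begin{equation}\label{eq:flux}
\int_\Omega f\varphi\dd x=\int_\Omega\F f\cdot Y\varphi\dd x,\qquad\|\F f\|_q\le C\|f\|_q.
\end{equation}
\end{proposition}

\begin{proof}
Call an open set $A\subset\Omega$ \emph{good} if some linear map $\F_A:L^2_\perp(A)\to L^2(\Omega;\R^m)$ satisfies \eqref{eq:flux} for all $f\in L^2_\perp(A)$. We must show that $\Omega$ is good.

\emph{Each set $A=U\cap\Omega$ given by Lemma \ref{lem:steer} is good.} Define the weight
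\[
w_s(x)=\frac{\mathbf 1_O(x,s)\,|\det\partial_sE(x,s)|}{|U'|},
\]
and let $f\in L^2_\perp(A)$. We use in turn the condition $\int f=0$, the substitution $y=E(x,s)$ allowed by (i), and the fundamental theorem of calculus along each trajectory:
\begin{align*}
\int_\Omega f\varphi\dd x
&=\frac1{|U'|}\int_U\int_{U'}f(x)\,\big(\varphi(x)-\varphi(y)\big)\dd y\dd x\\
&=\int_{\R^d}\int_{\R^d}f(x)\,w_s(x)\,\big(\varphi(x)-\varphi(E(x,s))\big)\dd x\dd s\\
&=-\int_{\R^d}\int_0^{d+1}\int_{\R^d}f(x)\,w_s(x)\;v^s(\tau)\cdot(Y\varphi)(\Phi^s_\tau(x))\dd x\dd\tau\dd s.
\end{align*}
Write $\Phi_\#h=(h/|\det D\Phi|)\circ\Phi^{-1}$ for the pushforward of a signed density $h$ by a diffeomorphism $\Phi$. After the substitution $y=\Phi^s_\tau(x)$, the last line becomes $\int_{\R^d}\F_Af\cdot Y\varphi\dd y$, where
\begin{equation}\label{eq:formula}
\F_Af=-\int_{\R^d}\int_0^{d+1}v^s(\tau)\;(\Phi^s_\tau)_\#(fw_s)\dd\tau\dd s.
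\end{equation}
By (ii), $\F_Af$ vanishes outside $\Omega$, so the identity in \eqref{eq:flux} holds.

For the estimate, note that only $(x,s,\tau)$ in the bounded set $O\times[0,d+1]$ contribute. On this set $w_s(x)$, $|v^s(\tau)|$ and $1/|\det D\Phi^s_\tau(x)|$ are bounded. Hence the integrand of \eqref{eq:formula} has $L^q$ norm at most a constant times $\|f\|_q$, and it vanishes for $s$ outside a bounded set. This justifies the uses of Fubini's theorem above, and Minkowski's inequality gives $\|\F_Af\|_q\le C\|f\|_q$.

\emph{If two good sets $A$ and $A'$ intersect, their union is good.} The open set $A\cap A'$ has positive measure. For $f\in L^2_\perp(A\cup A')$, put
\[
f_1=f\,\mathbf 1_A-\frac{\int_Af\dd x}{|A\cap A'|}\,\mathbf 1_{A\cap A'}.
\]
Then $f_1\in L^2_\perp(A)$ and $f-f_1\in L^2_\perp(A')$, and $f\mapsto f_1$ is linear and bounded in both norms. So we may take $\F_{A\cup A'}f=\F_Af_1+\F_{A'}(f-f_1)$.

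Finally, finitely many of the balls $U$ cover the compact set $\Ob$, so $\Omega$ is a finite union of nonempty good sets. As $\Omega$ is connected, these can be listed so that each one after the first meets the union of its predecessors. Adding them one at a time shows that $\Omega$ is good.
\end{proof}

The tracking results follow on dividing the flux by the density.

\begin{proof}[Proof of Lemma \ref{lem:track}]
Since $\int_\Omega\pref_t\dd x=1$ for all $t$, we have $\partial_t\pref_t\in L^2_\perp(\Omega)$. Thus \eqref{eq:feedback} is well defined, and $\pref\pi=\F(\partial_t\pref)$ is a continuous curve in $L^2(\Omega;\R^m)$. Continuous curves in $L^2$ have versions that are Borel in $(t,x)$, so $\pi$ has one too. The identity \eqref{eq:flux} with $f=\partial_t\pref_t$ is exactly \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:forward} and Proposition \ref{prop:heat}, each $\pf_t$ with $t>0$ is a probability density that is continuous and strictly positive on $\Ob$. For $t>2\varepsilon>0$, the semigroup law gives
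\[
\pf_t=\T(\varepsilon)\,\T(t-2\varepsilon)\,\pf_\varepsilon.
\]
The curve $t\mapsto\T(t-2\varepsilon)\pf_\varepsilon$ is $C^1$ in $L^2(\Omega)$ by the spectral theorem, and $\T(\varepsilon):L^2(\Omega)\to C(\Ob)$ is bounded because its kernel is continuous. Hence $\pf\in C^1((0,\infty);C(\Ob))$.

Lemma \ref{lem:track} therefore applies to $\pc_t=\pf_{T-t}$ on $[0,T)$. Both $\partial_t\pc_t$ and $1/\pc_t$ are continuous curves in $C(\Ob)$. By \eqref{eq:flux} with $q=\infty$, the feedback \eqref{eq:feedback} belongs to $C([0,T);L^\infty(\Omega;\R^m))$.

If $\ptar\in L^2(\Omega)$, then $\pc_t=\T(T-t)\ptar\to\ptar$ in $L^2(\Omega)$ by strong continuity. If $\ptar=\delta_{x_0}$, put $h(x)=|x-x_0|^2$. The only coupling of a probability measure with a Dirac mass is their product, so
\[
W_2(\pc_t,\delta_{x_0})^2=\int_\Omega h(x)\,K_{T-t}(x,x_0)\dd x=\big(\T(T-t)h\big)(x_0).
\]
By Proposition \ref{prop:heat}, this tends to $h(x_0)=0$ as $t\to T^-$.
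\end{proof}

\begin{remark}
\textbf{(Sobolev test functions)} The Poisson equation in \cite{egp} is tested against the space $WH^1(\Omega)$ of functions $\varphi\in L^2(\Omega)$ with $Y\varphi\in L^2(\Omega;\R^m)$. Our solution admits these test functions as well. The proof of Proposition \ref{prop:flux} evaluates $\varphi$ only along trajectories in $\Omega$, so it applies unchanged to $\varphi\in C^1(\Omega)\cap WH^1(\Omega)$. Such functions are dense in $WH^1(\Omega)$ for every open set $\Omega$ \cite{gn96}, so \eqref{eq:flux} and \eqref{eq:weak} extend to that space. Taking $f=\varphi-\bar\varphi$, where $\bar\varphi$ is the mean of $\varphi$, gives $\|\varphi-\bar\varphi\|_2\le C\|Y\varphi\|_2$. The Poincar\'e inequality on which the original proof depends is thus a consequence of the construction.
\end{remark}

\end{document}
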